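\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\law}{{\mathcal L}}

\begin{document}

\title{{\LARGE \textsf{A Doeblin theorem and a gap in mixing times for finite-state unilateral fields}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-point unilateral Markov fields with a finite state space $E$, that is, one-dimensional probabilistic cellular automata. Suppose that $n$ adjacent sites of a diagonal satisfy a minorization with constant $\rho$, given the diagonal $t$ steps earlier. We prove that if this happens for a single block with $n\ge 11000\,(t/\rho)^2\log|E|$, then the field is uniformly ergodic, with an exponential rate on every finite window. The order of the dependence on $|E|$ is optimal. The same conclusion holds if windows of $n$ sites mix in time $O(n/(\log n)^\beta)$ for some $\beta>2$. If moreover some state has positive probability whatever the parents are, each of the two conditions is equivalent to mixing in time $O(\log n)$, and hence, by a theorem of B\'erard, to perfect simulation by local coupling from the past with exponential tails.
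\end{abstract}

Mathematics Subject Classification 2020: Primary 60K35, 60G60;

Secondary 65C05, 37B15, 94A17.

Key words and phrases: Unilateral fields, Minorization, Mixing time, Mutual information, Perfect simulation.

\section{Introduction}
\label{intro}

Let $E$ be a finite set with at least two elements, and let $K(\cdot|y_1,y_2)$ be a probability on $E$ for each $(y_1,y_2)\in E^2$. The two-point {\it unilateral field} with kernel $K$ is obtained by fixing boundary conditions on the axes of the quadrant and drawing each $X_{i,j}$ from $K(\cdot|X_{i-1,j},X_{i,j-1})$ once its two parents are known \cite{Pi,GW}. As in De Santis and Piccioni \cite{DP}, we call $K$ {\it uniformly ergodic} if there is a stationary field $X'$ such that, for every finite box $\Lambda$, the law of the field on $(h,l)+\Lambda$ tends to that of $X'_\Lambda$ as $\min(h,l)\to\infty$, uniformly in the boundary conditions.

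It is convenient to read the field one diagonal at a time. Put $X_s(i)=X_{i,s-i}$, and call $s$ the {\it time} and $i$ the {\it column}. Given the earlier diagonals, the variables $X_s(i)$ are independent, with laws
$$
K(\cdot\,|X_{s-1}(i-1),X_{s-1}(i)).
$$
This defines a probabilistic cellular automaton on $E^\Z$. Every one-dimensional automaton with finite alphabet and finite range takes this form after composing with a translation and grouping sites. We write $X^x$ for the process started from $x\in E^\Z$. Intervals consist of integers, and $X_t(a,b]$ is the restriction of $X_t$ to $(a,b]$. With $\law$ for the law and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, set
\begin{equation}\label{dnt}
d(n,t)=\sup_{x,y}\big\|\law(X^x_t(0,n])-\law(X^y_t(0,n])\big\| .
\end{equation}
The {\it mixing time} of a window of $n$ sites is $\tau(n)=\inf\{t\ge1: d(n,t)\le 1/4\}$. We call $K$ {\it exponentially ergodic} if there are $a,b>0$ such that
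\begin{equation}\label{experg}
\big\|\law(X^x_t(i),\,i\in I)-\law(X^y_t(i),\,i\in I)\big\|\le a|I|e^{-bt}
\end{equation}
for all $x,y,t$ and all finite $I\subset\Z$. In that case $\tau(n)=O(\log n)$.

For a Markov chain, one Doeblin minorization for one power of the kernel gives uniform ergodicity, an exponential rate \cite[Theorem 16.0.2]{MT}, and coupling from the past \cite{PW,FT}. De Santis and Piccioni sought a counterpart for unilateral fields. They obtained perfect simulation when $K$ itself has a minorization whose constant exceeds an oriented percolation threshold. A merely positive constant is not enough, even when all the entries of $K$ are positive \cite{Ga}. The natural substitute for a power of the kernel is a {\it block minorization}
\begin{equation}\label{minor}
P\big(X^x_t(0,n]=z\big)\ge\rho\,\varphi(z)\qquad\hbox{for all }x\in E^\Z,\ z\in E^n,
\end{equation}
where $\varphi$ is a probability on $E^n$. As explained in \cite[Section 4]{DP}, neighboring blocks have common ancestors, so the couplings that (\ref{minor}) provides for different blocks need not fit together. For that reason the existence of a suitable global coupling is taken there as a hypothesis, and the problem of finding a criterion as simple as Doeblin's is left open.

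The closest later result is due to B\'erard \cite{Be}. If some state has positive probability whatever the parents are, he derives local coupling from the past from (\ref{experg}). This also gives a finite-size criterion, expressed by the coalescence of a coupling. Other finite-size criteria go back to Maes and Shlosman \cite{MS}. For attractive systems, Holley \cite{Ho} and Louis \cite{Lo} showed that a sufficiently fast polynomial rate of convergence is automatically exponential; their arguments rest on the monotone coupling. Entropy methods give exponential ergodicity for positive kernels with an invariant product measure \cite{MST,MTa}. To our knowledge, for general kernels neither one block minorization nor a polynomial rate was known to force exponential convergence.

We prove both implications, for every finite $E$, without monotonicity, reversibility or any knowledge of the equilibrium. Section \ref{half} reduces the problem to an estimate on half-lines. In Section \ref{block} we show that (\ref{minor}), for one block with $n\ge 11000\,(t/\rho)^2\log|E|$, implies uniform ergodicity, with an exponential rate that does not depend on the window (Theorem \ref{main}). In Section \ref{gap} we reach the same conclusion from the bound $\tau(n)=O(n/(\log n)^\beta)$ with $\beta>2$ (Theorem \ref{gapthm}). Under the positivity condition above, each of the two hypotheses is necessary and sufficient for (\ref{experg}), and so for B\'erard's algorithm (Theorem \ref{equiv}). For these kernels there is therefore a gap: either $\tau(n)=O(\log n)$, or $\tau(n)>n/(\log n)^3$ for infinitely many $n$.

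The difficulty is that information which has disappeared from every window of length $n$ may survive in longer correlations. Section \ref{examples} shows that this really happens, so that the factor $\log|E|$ and the finiteness of $E$ are both needed. It also contains a uniformly ergodic kernel with polynomial convergence. Thus our criteria concern fast convergence, and do not cover all uniformly ergodic kernels.

\section{Coupling of half-lines}
\label{half}

We realize all initial conditions on one probability space by the recursion
\begin{equation}\label{rec}
X_s(i)=f\big(U_{i,s};X_{s-1}(i-1),X_{s-1}(i)\big),
\end{equation}
where the $U_{i,s}$ are independent and uniform on $(0,1)$, and $f(U_{i,s};y_1,y_2)$ has law $K(\cdot|y_1,y_2)$. We refer to the $U_{i,s}$ as the {\it noise}. Two consequences of (\ref{rec}) are used throughout.
\begin{itemize}
\item[(P1)] $X_s(i)$ is a function of the initial values and of the noise in the columns $i-s,\dots,i$, up to time $s$.
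\item[(P2)] Up to time $t$, the values in the columns $i>b$ are functions of $X_0(b,\infty)$, of $(X_s(b))_{0\le s<t}$, and of the noise in the columns $i>b$.
\end{itemize}
The next condition is in force only where it is mentioned. It is the minorization of \cite{DP} with no lower bound on the constant.

\begin{assumption}\label{pos}
There are $z_0\in E$ and $\delta>0$ such that $K(z_0|y_1,y_2)\ge\delta$ for all $y_1,y_2\in E$.
\end{assumption}

When it holds, we choose $f$ so that $f(u;\cdot,\cdot)=z_0$ for $u\le\delta$.

\begin{lemma}\label{basic}
The function $d(n,t)$ is nondecreasing in $n$ and nonincreasing in $t$, and
\begin{equation}\label{submult}
d(n,jt)\le d(n+jt,t)^j,\qquad j\ge1 .
\end{equation}
If $d(n,t)\to0$ as $t\to\infty$ for every $n$, then $K$ is uniformly ergodic.
\end{lemma}

\begin{proof}
Monotonicity in $n$ is clear. By (P1), $X_{s+t}(0,n]$ is obtained from $X_s(-t,n]$ through a Markov kernel whose rows are within distance $d(n,t)$ of each other. Hence $d(n,s+t)\le d(n+t,s)\,d(n,t)$. This gives monotonicity in $t$ and, by induction, (\ref{submult}).

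By compactness, some law on $E^\Z$ is invariant under both translations and the dynamics. It defines a stationary field $X'$ on $\Z^2$. Let $\Lambda=\{1,\dots,m\}\times\{1,\dots,n\}$. The field on $(h,l)+\Lambda$ is generated from $m+n-1$ adjacent sites of the diagonal $h+l+2$. If $t=\min(h,l)-m-n$ is positive, the ancestors of these sites on the $t$ preceding diagonals lie inside the quadrant. Conditioning on the earliest of those diagonals, we see that the law on $(h,l)+\Lambda$ is within $d(m+n-1,t)$ of $\law(X'_\Lambda)$, for all boundary conditions.
\end{proof}

Inequality (\ref{submult}) cannot be iterated indefinitely from one block, because the window grows at each step. The following quantity behaves better.

\begin{definition}
For $l\in\Z$ and $t\ge0$ let
$$
e(l,t)=\sup\Big\{\big\|\law(X^x_t(-l,\infty))-\law(X^y_t(-l,\infty))\big\|:\ x=y\hbox{ on }(0,\infty)\Big\}.
$$
\end{definition}

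It is nondecreasing in $l$, and $e(l,0)=0$ for $l\le0$. The initial values on $(0,\infty)$ do not affect the window $(-n,0]$, so $d(n,t)\le e(n,t)$.

\begin{lemma}\label{couple}
Suppose that $e(T,T)\le1/4$ and that $x=y$ on $(b,\infty)$. Then $X^x_T$ and $X^y_T$ can be coupled so that they agree on $(b+T,\infty)$ almost surely, and on $(b-T,\infty)$ with probability at least $3/4$. If also $x=y$ on $(-\infty,a]$, where $a\le b-2T$, we can require in addition that they agree on $(-\infty,a]$ almost surely.
\end{lemma}

\begin{proof}
By (P1) the two restrictions to $(b+T,\infty)$ have the same law. Give them a common value, and then couple maximally the conditional laws on the finite set $(b-T,b+T]$. Since the first marginals coincide, the mean distance between the conditional laws equals the distance between the joint laws on $(b-T,\infty)$. By translation invariance this is at most $e(T,T)$.

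Under the additional hypothesis the restrictions to $(-\infty,a]$ also have the same law. In each process this restriction is independent of the one to $(b-T,\infty)$, because the two involve disjoint columns of noise. We give them a common value, independently of the previous step. In both cases the remaining sites are filled in from their conditional laws.
\end{proof}

Under this coupling the rightmost disagreement drifts to the left.

\begin{proposition}\label{drift}
Suppose that $e(T,T)\le1/4$ for some $T\ge1$. Then
\begin{equation}\label{rate}
d(l,s)\le 2^{l/T}\,(7/8)^{\lfloor s/T\rfloor}\qquad\hbox{for all } l\ge1,\ s\ge0,
\end{equation}
and $K$ is uniformly ergodic. If Assumption \ref{pos} holds as well, $K$ is exponentially ergodic.
\end{proposition}

\begin{proof}
Lemma \ref{couple}, the Markov property and the convexity of the distance give
$$
e(l,s+T)\le\tfrac34\,e(l-T,s)+\tfrac14\,e(l+T,s).
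$$
We have $e(l,0)\le2^{l/T}$ for all $l\in\Z$, and $\frac34\cdot\frac12+\frac14\cdot2=\frac78$. By induction $e(l,kT)\le2^{l/T}(7/8)^k$. Together with Lemma \ref{basic} this proves the first two claims.

Now let Assumption \ref{pos} hold. Let $g(j,k)$ be the supremum of $\|\law(X^x_{kT})-\law(X^y_{kT})\|$, computed on the whole line, over the pairs $x,y$ that agree outside an interval of $jT$ sites. The second part of Lemma \ref{couple} gives
$$
g(j,k+1)\le\tfrac34\,g(j-1,k)+\tfrac14\,g(j+1,k),\qquad j\ge2 .
$$
For $j=1$ we run both processes with the same noise. At time $T$ they agree outside an interval of $2T$ sites. They agree everywhere if $U_{i,T}\le\delta$ throughout that interval, which has probability $p=\delta^{2T}$. So
$$
g(1,k+1)\le(1-p)\,g(2,k).
$$
Put $\lambda=1+p\in(1,2]$ and $\theta=\max\{\frac3{4\lambda}+\frac\lambda4,\ 1-p^2\}<1$. Induction on $k$ yields $g(j,k)\le\lambda^j\theta^k$.

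The law at time $t$ on a finite set $I$ depends on at most $(t+1)|I|$ initial values. We change them one at a time, and use that the distance on the whole line does not increase with time. The left side of (\ref{experg}) is then at most $(t+1)|I|\lambda\theta^{\lfloor t/T\rfloor}$, which proves (\ref{experg}).
\end{proof}

\section{Block minorization and ergodicity}
\label{block}

Logarithms are natural, and from now on $\kappa=\log|E|\ge\log2$.

\begin{assumption}\label{doeblin}
The minorization (\ref{minor}) holds for some probability $\varphi$, some $\rho\in(0,1]$ and some integers $n,t\ge1$ such that
$$
n\ge 11000\,(t/\rho)^2\,\kappa .
$$
\end{assumption}

We write $H$ for entropy and $I$ for mutual information. We use freely the chain rule, the data processing inequality, and Pinsker's inequality $2\|\mu-\nu\|^2\le D(\mu\,\|\,\nu)$, where $D$ is relative entropy; see \cite{Gr}.

The passage from a window to a half-line rests on the following observation. Suppose that a long window has forgotten its initial values. By (P2), anything the half-line still knows about them has passed through the last column of the window, and that column holds only $t$ symbols. If we cut the initial values into many pieces, some piece must have almost no effect on the half-line, given the pieces to its right. Selecting one small term in a chain rule is a familiar device, used for instance in \cite{RT}. By itself it concerns only one position and one input law. Here, however, after $t$ preliminary steps all positions and all initial conditions produce nearly the same input law.

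\begin{lemma}\label{key}
If $n\ge4t$ and $q=\lfloor n/(4t)\rfloor$, then
$$
e(2t,2t)\le4\,d(n,t)+\sqrt{2t\kappa/q}\,.
$$
\end{lemma}

\begin{proof}
Put $\varepsilon=d(n,t)$, and let $\nu$ be the law of $X_t(0,n]$ for some fixed initial condition. Consider an auxiliary run of the dynamics whose initial values $\xi$ on $(0,n]$ have law $\nu$. In this run set
$$
W=X_t(t,n],\qquad C=(X_s(n))_{0\le s<t}.
$$
By (P1) no other initial values affect $(W,C)$. The conditional laws of $W$ given $\xi$ are all within $\varepsilon$ of one fixed law. By maximal coupling we can therefore construct $\widetilde W$, independent of $\xi$, with $P(\widetilde W\ne W|\xi)\le\varepsilon$. Then
$$
I(\xi;\widetilde W,C)=I(\xi;C\,|\,\widetilde W)\le t\kappa .
$$
Apply the chain rule from right to left to $q$ consecutive pieces of $\xi$ of length $4t$. We find $a$, with $0\le a\le n-4t$, such that
\begin{equation}\label{piece}
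I\big(\xi(a,a+4t];\,\widetilde W,C\ \big|\ \xi(a+4t,n]\big)\le t\kappa/q .
\end{equation}

Let $O=(X_t(a+t,n],C)$, and let $\widetilde O$ be the corresponding part of $(\widetilde W,C)$. By (P1), the law of $O$ under an initial configuration $z$ depends only on $z(a,n]$; call it $\Gamma(z)$. Let $Q(z)$ be the conditional law of $\widetilde O$ given $\xi(a+4t,n]=z(a+4t,n]$, with a fixed arbitrary value when this event is null. Thus $Q(z)$ depends only on $z(a+4t,n]$. Define
$$
\Delta(z)=\|\Gamma(z)-Q(z)\|\in[0,1].
$$
The conditional law of $\widetilde O$ given $\xi(a,n]$ is within $\varepsilon$ of $\Gamma(\xi)$. By (\ref{piece}) and the inequalities of Pinsker and Jensen, its mean distance from $Q(\xi)$ is at most $\sqrt{t\kappa/(2q)}$. Hence ${\mathbb E}\Delta(\xi)\le\varepsilon+\sqrt{t\kappa/(2q)}$. For every $x$ the law of $X^x_t(0,n]$ is within $\varepsilon$ of $\nu$, and so
\begin{equation}\label{typical}
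{\mathbb E}\Delta(X^x_t)\le2\varepsilon+\sqrt{t\kappa/(2q)}\qquad\hbox{for every }x\in E^\Z .
\end{equation}

Now let $x=y$ on $(a+3t,\infty)$, and run both processes up to time $t$ with the same noise. The resulting configurations $z=X^x_t$ and $z'=X^y_t$ agree on $(a+4t,\infty)$, so $Q(z)=Q(z')$. By (P2), the conditional laws of the two processes on $(a+t,\infty)$ at time $2t$ are the images of $\Gamma(z)$ and $\Gamma(z')$ under one Markov kernel, determined by $z(n,\infty)=z'(n,\infty)$. Their distance is at most
$$
\|\Gamma(z)-\Gamma(z')\|\le\Delta(z)+\Delta(z').
$$
Taking expectations and using (\ref{typical}) and translation invariance, we obtain the lemma.
\end{proof}

Only the two marginal laws of $(z,z')$ enter the last step. This is why no hypothesis on couplings is needed.

\begin{theorem}\label{main}
Let $E$ be finite and let Assumption \ref{doeblin} hold. Then $K$ is uniformly ergodic, and (\ref{rate}) holds for some integer $T\le9t/\rho$. If Assumption \ref{pos} holds as well, $K$ is exponentially ergodic.
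\end{theorem}

\begin{proof}
By (\ref{minor}), $d(n,t)\le1-\rho$. Put $j=\lceil3.5/\rho\rceil\le4.5/\rho$, $t_1=jt$ and $n_1=n-t_1$. The assumption gives $n\ge540\,t_1^2\kappa$, and therefore
$$
\lfloor n_1/(4t_1)\rfloor\ge135\,t_1\kappa-\tfrac54\ge128\,t_1\kappa .
$$
By (\ref{submult}), $d(n_1,t_1)\le(1-\rho)^j\le \exp(-3.5)<1/32$. Lemma \ref{key} now gives $e(2t_1,2t_1)\le\frac18+\frac18$. Proposition \ref{drift} applies with $T=2t_1$.
\end{proof}

\begin{remark}
The proof uses (\ref{minor}) only through $d(n,t)\le1-\rho$. Taking $\rho=3/4$, we see that if (\ref{rate}) fails for every $T$, then $\tau(n)>\frac1{140}\sqrt{n/\kappa}$ for every $n$.
\end{remark}

\section{Sublinear mixing times and perfect simulation}
\label{gap}

Theorem \ref{main} asks for one window that mixes in a time of order at most the square root of its length. In this section we allow times that are almost linear, provided they are available at all large scales.

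\begin{assumption}\label{sub}
For some $\beta>2$ we have $\tau(n)=O\big(n/(\log n)^\beta\big)$ as $n\to\infty$.
\end{assumption}

This holds, for instance, under any polynomial bound $d(n,t)\le Cn^at^{-b}$ with $b>a\ge0$.

The square root came from estimating by $t\kappa$ the information that leaves a window. We will show that under Assumption \ref{sub} a bounded quantity can take the place of $t\kappa$.

\begin{definition}
For integers $t\ge1$ and $w>R\ge1$, consider the frame
$$
F(t,w)=\{(i,s):\ 0\le s\le t,\ \hbox{and }\ i\le0\ \hbox{ or }\ i\ge w\ \hbox{ or }\ s=t\},
$$
and write $X_{F(t,w)}$ for the values $X_s(i)$ on it. Let
$$
c(R,t,w)=\sup I(\xi;X_{F(t,w)}),
$$
where the supremum runs over the initial conditions that equal a random word $\xi$ on $(0,R]$ and are deterministic elsewhere.
\end{definition}

Clearly $c(R,t,w)\le R\kappa$. By data processing, $c$ is nonincreasing in $t$ and in $w$. We shall need a standard continuity estimate.

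\begin{lemma}\label{cont}
Let $A,A'$ take values in $E^m$, $m\ge1$, and let $\|\law(A,B)-\law(A',B')\|\le\varepsilon$. Then $|H(A|B)-H(A'|B')|\le4m\kappa\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
Couple the pairs so that they differ with probability $p\le\varepsilon$. Let $H_0$ be the conditional entropy of $A$ given $B$ on the event that they coincide. The indicator of this event has entropy at most $2\sqrt p$. Conditioning on it shows that both $H(A|B)$ and $H(A'|B')$ lie between $(1-p)H_0$ and $(1-p)H_0+pm\kappa+2\sqrt p$. Finally $2\le3m\kappa$.
\end{proof}

A long interval that is forgotten leaves behind two short intervals, one at each end. The same decomposition into trapezoids is used for couplings in \cite{Be}, and is related to the argument of \cite{MOS}.

\begin{lemma}\label{twogaps}
Let $w>2r$ and $\varepsilon=d(2w,r)$. Then
$$
c(w,2r,2w)\le2\,c(r,r,w)+4w\kappa\sqrt\varepsilon .
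$$
\end{lemma}

\begin{proof}
Let the initial condition equal $\xi$ on $(0,w]$ and be deterministic elsewhere. Let $Y$ consist of $W=X_r(r,w]$ and of all the values up to time $r$ in the columns $i\le0$ and $i>w+r$. By (P1) the latter values are independent of $(\xi,W)$. The pair $(\xi,W)$ is within distance $\varepsilon$ of an independent pair with the same first marginal. By Lemma \ref{cont},
$$
I(\xi;Y)=I(\xi;W)\le4w\kappa\sqrt\varepsilon .
$$
The variable $Y$ contains the values on $F(2r,2w)$ up to time $r$. It also determines $X_r$, except for $\zeta_1=X_r(0,r]$ and $\zeta_2=X_r(w,w+r]$.

Condition on $Y$, and count time from $r$. Let $\Omega_1$ be the values on the part of $F(r,w)$ with $i\le w$. Let $\Omega_2$ be the values on the part of $F(r,w)+(w,0)$ with $i\ge w$. Together they contain the rest of the original frame. By the Markov property it suffices to prove that, under the conditional law,
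\begin{equation}\label{two}
I(\zeta_1,\zeta_2;\Omega_1,\Omega_2)\le2\,c(r,r,w).
\end{equation}

By (P1) and $w>2r$, the law of $\Omega_j$ given $(\zeta_1,\zeta_2)$ depends only on $\zeta_j$. Hence
$$
I(\zeta_1,\zeta_2;\Omega_j)=I(\zeta_j;\Omega_j)\le c(r,r,w),\qquad j=1,2 .
$$
Both $\Omega_1$ and $\Omega_2$ contain the values $C$ in the column $w$. By (P2), the law of $\Omega_2$ given $(\zeta_1,\zeta_2,\Omega_1)$ depends only on $(\zeta_2,C)$. Therefore
$$
I(\zeta_1,\zeta_2;\Omega_2|\Omega_1)\le I(\zeta_1,\zeta_2,\Omega_1;\Omega_2|C)=I(\zeta_2;\Omega_2|C)\le I(\zeta_2;\Omega_2).
$$
The chain rule gives (\ref{two}).
\end{proof}

Iterating this lemma would double the information at each change of scale. The next one, an entropy version of Lemma \ref{key}, lets us keep one short interval instead of two. For integers $r,q\ge1$ we set
\begin{equation}\label{param}
m=9r,\quad w=qm,\quad\varepsilon=d(2w,r),\quad u=\frac{2\,c(r,r,w)}q+12m\kappa\sqrt\varepsilon .
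\end{equation}
We denote by $J$ the collection formed by $X_{3r}(2r,\infty)$ and by the values $X_s(i)$ with $i\ge2w$ and $r\le s\le3r$.

\begin{lemma}\label{push}
Start the process from any law. Let $S$ and $Y$ be random variables, with $S$ finitely valued. Suppose that $Y$ determines $X_r(m,\infty)$, and that $(X_r,S,Y)$ is independent of $\{U_{i,s}:i>0,\ s>r\}$. Then $I(S;J|Y)\le u$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $X_r(0,2w]$ for some fixed initial condition. Consider an auxiliary run whose initial values $\xi$ on $(0,2w]$ have law $\nu$, the others being deterministic. In this run
$$
I\big(\xi(0,w];X_{F(2r,2w)}\,\big|\,\xi(w,2w]\big)\le c(w,2r,2w).
$$
By the chain rule and Lemma \ref{twogaps}, some $a\in\{0,m,\dots,w-m\}$ satisfies
\begin{equation}\label{piece2}
I\big(\xi(a,a+m];O'\,\big|\,\xi(a+m,2w]\big)\le\frac{2\,c(r,r,w)}q+4m\kappa\sqrt\varepsilon,
\end{equation}
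where $O'=\big(X_{2r}(a+2r,2w],\,(X_s(2w))_{0\le s\le2r}\big)$ is a part of $X_{F(2r,2w)}$. By (P1), $O'$ is produced from $\xi(a,2w]$ by a Markov kernel.

Return to the given process. Put $b=2w-a$, so that $m<b\le2w$, and
$$
O=\big(X_{3r}(2r,b],\,(X_s(b))_{r\le s\le3r}\big).
$$
Up to a translation, $O$ is produced from $X_r(0,b]$ by the same kernel, and the law of $X_r(0,b]$ is within $\varepsilon$ of that of $\xi(a,2w]$. The left side of (\ref{piece2}) is a difference of two conditional entropies of an $E^m$-valued variable. Applying Lemma \ref{cont} to each of them, we get
\begin{equation}\label{transfer}
I\big(X_r(0,m];O\,\big|\,X_r(m,b]\big)\le u .
\end{equation}

The variable $O$ is a function of $X_r(0,b]$ and of the noise in the columns $(0,b]$ after time $r$. By (P2), $J$ is a function of $O$, of $Y$, and of the noise in the columns $i>b$ after time $r$. This last noise is independent of $(S,Y,O)$. It follows that
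\begin{align*}
I(S;J|Y)&\le I(S;O|Y)\le H(O|Y)-H(O|S,Y,X_r)\\
&\le H\big(O\,\big|\,X_r(m,b]\big)-H\big(O\,\big|\,X_r(0,b]\big).
\end{align*}
The last expression is the left side of (\ref{transfer}).
\end{proof}

\begin{lemma}\label{recursion}
With the notation (\ref{param}), for every $w'\ge2w$,
\begin{equation}\label{both}
c(8r,8r,w')\le c(2r,2r,w')+u,\qquad e(3r,3r)\le\sqrt{2u}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let the initial condition equal $\xi$ on $(0,8r]$ and be deterministic elsewhere. Let $Y$ consist of the values in the columns $i\le0$ up to time $3r$ and in the columns $i>9r$ up to time $r$. By (P1), $Y$ is independent of $\xi$, and Lemma \ref{push} applies with $S=\xi$. Thus $I(\xi;Y,J)\le u$.

The pair $(Y,J)$ is determined by the process up to time $3r$. It contains the values on $F(8r,w')$ up to that time, and it determines $X_{3r}$ outside $(0,2r]$. By the Markov property at time $3r$,
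$$
I(\xi;X_{F(8r,w')}\,|\,Y,J)\le c(2r,5r,w')\le c(2r,2r,w').
$$
Adding the two estimates proves the first inequality.

For the second, let $x=y$ on $(8r,\infty)$. Start from $x$ or from $y$ according to a fair bit $S$, independent of the noise. Then $Y=X_r(9r,\infty)$ is independent of $S$, and Lemma \ref{push} gives
$$
I\big(S;X_{3r}(2r,\infty)\big)\le I(S;Y,J)\le u .
$$
If $\mu_0,\mu_1$ are the two conditional laws of $X_{3r}(2r,\infty)$, Pinsker's inequality bounds the left side from below by $\frac12\|\mu_0-\mu_1\|^2$. Hence $e(3r,3r)\le e(6r,3r)\le\sqrt{2u}$.
\end{proof}

\begin{theorem}\label{gapthm}
Let $E$ be finite and let Assumption \ref{sub} hold. Then (\ref{rate}) holds for some $T\ge1$, and $K$ is uniformly ergodic. If Assumption \ref{pos} holds as well, $K$ is exponentially ergodic, and in particular $\tau(n)=O(\log n)$.
\end{theorem}

\begin{proof}
Fix $\gamma$ with $1<\gamma<\beta-1$. For $k\ge1$ take $r_k=2^k$ and $q_k=\lceil k^\gamma\rceil$. Let $w_k,\varepsilon_k,u_k$ be given by (\ref{param}), and put $c_k=c(r_k,r_k,w_k)$. Thus
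$$
u_k=2c_k/q_k+b_k,\qquad b_k=108\,\kappa\,2^k\sqrt{\varepsilon_k}.
$$

By Assumption \ref{sub}, $t_k=\tau(3w_k)=O(r_kk^{\gamma-\beta})$. Since $\beta-\gamma>1$, the integers $j_k=\lfloor r_k/t_k\rfloor$ satisfy $j_k/k\to\infty$. Also $2w_k+j_kt_k\le3w_k$. For large $k$, Lemma \ref{basic} therefore gives
$$
\varepsilon_k\le d(2w_k,j_kt_k)\le d(3w_k,t_k)^{j_k}\le4^{-j_k}.
$$
Hence $\sum_kb_k<\infty$.

Apply (\ref{both}) with $w'=w_{k+3}$, which is larger than both $2w_k$ and $w_{k+1}$. We obtain
$$
c_{k+3}\le c_{k+1}+2c_k/q_k+b_k .
$$
The numbers $M_k=\max_{j\le k}c_j$ are finite because $E$ is finite, and they satisfy
$$
M_{k+3}\le(1+2/q_k)\,M_{k+2}+b_k .
$$
Both $\sum_k1/q_k$ and $\sum_kb_k$ converge, so $(M_k)$ is bounded. It follows that $u_k\to0$. By the second inequality in (\ref{both}), $e(3r_k,3r_k)\le1/4$ for large $k$, and Proposition \ref{drift} applies.
\end{proof}

We can now return to simulation. Say that $K$ has a {\it local perfect simulation scheme} if there are an integer $\ell\ge1$ and i.i.d.\ random maps $\Phi_1,\Phi_2,\dots$ of $E^\Z$ with the following properties.
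\begin{itemize}
\item For every $x$, $\Phi_1(x)$ has the law of $X^x_\ell$.
\item The value $\Phi_1(x)(i)$ is determined by $x$ and by an auxiliary i.i.d.\ family within a bounded distance of $i$.
\item The least $k$ for which $(\Phi_1\circ\dots\circ\Phi_k)(x)(i)$ does not depend on $x$ has an exponential tail, uniformly in $i$.
\end{itemize}
Such a scheme returns an exact equilibrium sample on any finite part of a diagonal, from which a finite box is filled in by (\ref{rec}). B\'erard \cite[Theorem 1]{Be} proved that for finite $E$ such a scheme exists whenever Assumption \ref{pos} and (\ref{experg}) hold.

\begin{theorem}\label{equiv}
Let $E$ be finite and let Assumption \ref{pos} hold. The following are equivalent:
\begin{itemize}
\item[(a)] the block minorization of Assumption \ref{doeblin} holds;
\item[(b)] $\tau(n)=O(n/(\log n)^\beta)$ for some $\beta>2$;
\item[(c)] $\tau(n)=O(\log n)$;
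\item[(d)] $K$ is exponentially ergodic;
\item[(e)] $K$ has a local perfect simulation scheme.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorems \ref{main} and \ref{gapthm}, each of (a) and (b) implies (d). Clearly (d) implies (c), and (c) implies (b). B\'erard's theorem gives (e) from (d), and the coupling inequality gives the converse.

It remains to derive (a) from (c), by the usual passage from total variation to a minorization. Let $n$ be so large that $t=\tau(2n)\le n$; then $d(n+t,t)\le1/4$. Let $P(y,z)$ be the kernel from $X_t(-t,n]$ to $X_{2t}(0,n]$, and let $\nu_x=\law(X^x_t(-t,n])$. Fix one of these laws, call it $\nu$, and put $\psi=\nu P$. For $\psi(z)>0$ define $G(y,z)=(1-P(y,z)/\psi(z))_+\in[0,1]$. For every $x$,
$$
\nu_xP(z)\ge\psi(z)\Big(1-\sum_y\nu_x(y)G(y,z)\Big)\ge\psi(z)\Big(\frac34-\sum_y\nu(y)G(y,z)\Big).
$$
Moreover $\sum_z\psi(z)G(y,z)=\|\psi-P(y,\cdot)\|\le1/4$ for every $y$. Summing over $z$ gives $\sum_z\min_x\nu_xP(z)\ge1/2$. Thus (\ref{minor}) holds at time $2t=O(\log n)$ with $\rho=1/2$, and for large $n$ this is (a).
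\end{proof}

Several questions remain open. We do not know whether the power $t^2$ in Assumption \ref{doeblin} can be lowered, or whether $\tau(n)=o(n)$ suffices in Theorem \ref{gapthm}. Without Assumption \ref{pos} we have proved (\ref{rate}) but not (\ref{experg}). Finally, the proofs use that one column separates a diagonal into two half-lines, so they do not apply to fields on $\Z^3$.

\section{Examples}
\label{examples}

\noindent{\bf Example 1.} This example shows that a block minorization, even with $\rho=1$, does not imply ergodicity when the block is too short. A bit is split into $N$ additive shares held by $N$ consecutive sites, and the shares are continually refreshed.

Fix $N\ge2$ and let $E_N=\{0,1\}^N\times\{0,1\}^{N-1}$. Write a state as $(y^1,\dots,y^N;\eta^1,\dots,\eta^{N-1})$, and set $\eta^0=\eta^N=0$. At each step the bits $\eta^j_s(i)$, $1\le j<N$, are drawn uniformly and independently, and
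\begin{equation}\label{shares}
y^j_s(i)=y^j_{s-1}(i)+\eta^j_{s-1}(i)+\eta^{j-1}_{s-1}(i-1)\pmod 2 .
\end{equation}
This is a two-point kernel. Consider the vectors $v_s(i)=(y^j_s(i+j))_{1\le j\le N}$. The increment of $v_s(i)$ involves only the bits $\eta^j_{s-1}(i+j)$, each of them twice, so the parity of $v_s(i)$ is conserved. For $s\ge2$ the increments are uniform among the vectors of even weight, independent for different $i$, and independent of $y_{s-1}$ and $\eta_s$.

A window of $N-1$ sites contains no complete vector $v_s(i)$. Its law at every time $s\ge2$ is therefore uniform, whatever the initial condition. So (\ref{minor}) holds with $\rho=1$, $t=2$ and
$$
n=N-1\ge\tfrac13\log|E_N| .
$$
On the other hand, the uniform law on the configurations with all parities $0$ is invariant under translations and under the dynamics, and so is the one with all parities $1$. There are two different stationary fields, and $K$ is not uniformly ergodic.

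Hence $\log|E|$ cannot be replaced in Theorem \ref{main} by any function of smaller order. Moreover, for each $n$ and each $t\ge2$ there is a kernel that satisfies (\ref{minor}) with $\rho=1$ and is not uniformly ergodic. The obstacle pointed out in \cite{DP} is thus a real one.

\medskip
\noindent{\bf Example 2.} Theorem \ref{gapthm} fails on general Borel state spaces. Fix $\alpha\in(0,1)$. Modify (\ref{shares}) by adding, with probability $N^{-\alpha}$, an independent fair bit to $y^1_s(i)$. The parities now evolve independently, and each is randomized with probability $N^{-\alpha}$ per step. Given the parities, the configuration at any time $s\ge2$ is still uniform.

Run these fields independently for all $N\ge2$, on the compact state space $\prod_NE_N$. A window of $n$ sites contains at most $n$ complete vectors for each $N\le n$, and none for $N>n$. For $N=n$ it contains exactly one. Thus for $n,t\ge2$
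$$
(1-n^{-\alpha})^t\le d(n,t)\le n^2\exp(-tn^{-\alpha}).
$$
The upper bound gives $\tau(n)=O(n^\alpha\log n)$, so Assumption \ref{sub} holds. The lower bound shows that (\ref{rate}) fails for every $T$, and that $\tau(n)$ is at least of order $n^\alpha$.

\medskip
\noindent{\bf Example 3.} For Markov chains, uniform ergodicity alone implies an exponential rate. Coalescing random walks show that this is false for unilateral fields, even with finite $E$. Let $E=\{0,1,2\}$. Let $K(\cdot|y_1,y_2)$ be uniform on $\{1,2\}$ if $y_1=2$ or $y_2=1$, and concentrated at $0$ otherwise. A site in state $1$ holds a particle that will stay in its column, and a site in state $2$ holds one that will move to the right. Particles merge when they meet.

For any initial condition, the occupied set is contained in that of the walks started from all sites at time $1$. The density of these walks at time $t$ is the probability that two neighboring walks have not yet met, which is $O(t^{-1/2})$. Hence $d(n,t)=O(nt^{-1/2})$, and $K$ is uniformly ergodic by Lemma \ref{basic}.

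Comparing a single particle with the empty configuration shows that $d(1,t)$ is at least of order $t^{-1/2}$ and that $\tau(n)$ is at least of order $n^2$. So (\ref{rate}) fails, and some quantitative hypothesis, such as Assumption \ref{doeblin} or Assumption \ref{sub}, is needed to obtain it.

\end{document}
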